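# Max-Product Stalls on Large-Degree Sensor Networks with Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanghavi, Malioutov and Willsky showed that max-product and linear programming (LP) relaxation solve the same instances of weighted matching. To organize a sensor network, they ran both methods on a $b$-matching problem and erased the edges on which each failed. We ask whether the two methods are still comparable after this erasure, and show that they are not.

Place $N$ sensors at random on a torus, and let $\log N\ll b\ll N$. Give a link of length $d$ the weight $d^{-p}$ times an independent uniform fading factor, whose fixed spread may be arbitrarily small. At a typical node, LP relaxation keeps at least $b-1$ links. Max-product keeps $(2^{-2/p}+o(1))b$, both after its first iteration and at every later one. With one sensor per grid cell and faint fading, the same holds to any given accuracy for a large fixed $b$ and all large $N$. For random placement without fading, we prove it for odd $b$ with probability at least $\frac12-o(1)$.

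## 1 Introduction

Weighted matching is one of the few problems for which loopy max-product is well understood. When the optimum is unique, it converges on bipartite graphs [2, 6]. On a general graph with a unique LP optimum, it converges if and only if that optimum is integral [8, 9]; see also [1].

Large networks need more than this criterion, since one fractional odd cycle makes the relaxation loose. In their sensor network experiments, the authors of [8] therefore erase the fractional edges of the LP and the oscillating edges of max-product. They find that both methods retain nearly all of the weight, and do better as the degree bound $b$ grows. This fits a picture that [1] describes as often observed: max-product settles on the integral edges and oscillates on the fractional ones.

In this paper we count the links that survive. For large $b$, under the assumptions above, the LP loses at most one link at a typical node, whereas max-product loses a fraction of about $1-2^{-2/p}$. For the exponent $p=3$ used in [8], this is 37 percent. The loss is caused by the fractional cycles. They hold a vanishing share of the links, but they occur throughout the network, and each keeps the messages around it oscillating at nearly full amplitude.

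The closest earlier work is [9], which shows that fractional LP optima force max-product to be uninformative on some edges. Our concern is the extent of this failure in a typical network. Salez and Shah [7] showed that on random complete bipartite graphs, a bounded number of iterations gets almost every node right. Slow convergence in bipartite graphs is studied in [4, 5], but there the oscillation eventually ends. We borrow the bad dumbbell from [8], the double cover from [1], and the isolation argument from [3, 4].

Section 2 describes the network and its LP. Section 3 bounds the messages on an arbitrary graph. Section 4 states and proves the main result, and Section 5 discusses its meaning for self-organization.

## 2 The Sensor Network and its LP Relaxation

Fix an exponent $p>0$, a range $R\ge\max(2,2^{1/p})$ and a fading level $\sigma\in[0,\frac12]$. Nodes lie on a square torus of side $S\ge4R$. Two nodes at distance $d_{ij}\le R$ are joined by an edge of weight
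$$w_{ij}=\xi_{ij}\,d_{ij}^{-p},$$
where the $\xi_{ij}$ are independent and uniform on $[1-\sigma,1+\sigma]$. The weights of [8] correspond to $\sigma=0$.

We choose the unit of length so that the node density is $\lambda=b/(\pi\,\mathbb E\,\xi^{2/p})$. Thus $N=\lambda S^2$ is of order $bS^2$. In the *random network* the nodes form a Poisson process. In a *grid network* the torus is tiled by squares of area $1/\lambda$, each with one node at an arbitrary fixed interior point. For $\tau\ge\frac34$, a node of the random network has on average
$$\lambda\pi\,\mathbb E(\xi/\tau)^{2/p}=b\,\tau^{-2/p} \tag{1}$$
edges heavier than $\tau$. Its $b$-th heaviest edge therefore has weight close to 1.

The relaxation of weighted $b$-matching and its dual are
$$\mathsf{LP}:\quad \max\sum_e w_ex_e\quad\text{s.t.}\quad \sum_jx_{ij}\le b,\quad 0\le x_e\le1,$$
$$\mathsf{DUAL}:\quad \min\ b\sum_iy_i+\sum_{ij}(w_{ij}-y_i-y_j)^+\quad\text{s.t.}\quad y_i\ge0 .$$
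Feasible $x$ and $y$ are both optimal if and only if
$$x_{ij}>0\Rightarrow w_{ij}\ge y_i+y_j,\qquad x_{ij}<1\Rightarrow w_{ij}\le y_i+y_j,\qquad y_i>0\Rightarrow\sum_jx_{ij}=b. \tag{2}$$

An edge is *full* if $x_e=1$, *empty* if $x_e=0$, and *fractional* otherwise. A node is *fractional* if it has a fractional edge, and *saturated* if $\sum_jx_{ij}=b$. The *slack* of an edge is $s_{ij}=|w_{ij}-y_i-y_j|$.

We use the standard fact that at a vertex of the LP polytope, the fractional edges have value $\frac12$ and form node-disjoint odd cycles (see [10]). A saturated node then has at least $b-1$ full edges.

Below, $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$ and $R$.

## 3 Max-Product with Erasure

Let $a_{i\to j}$ be the logarithm of the ratio $m_{i\to e}[0]/m_{i\to e}[1]$ of the messages in [8], where $e=ij$. In these variables the algorithm is as follows.

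**(INIT)** Set $a^0_{i\to j}=0$.

**(ITER)** Node $i$ receives the *offer* $w_{ik}-a^{t-1}_{k\to i}$ from each neighbor $k$. It sets $a^t_{i\to j}$ to the $b$-th largest positive offer among the neighbors $k\ne j$, or to 0 if there are fewer than $b$ of these offers.

**(ESTIM)** The estimate of edge $ij$ at iteration $t$ is 1 if $w_{ij}>a^t_{i\to j}+a^t_{j\to i}$, and 0 otherwise. Erasing the oscillating edges leaves the set $M_t$ of edges with estimate 1 at both iterations $t-1$ and $t$.

**Example.** By (1), we expect $a^1\approx1$. The $b$-th largest offer in the next iteration is then about 0, so $a^2\approx0$, and the pattern repeats. This calculation says nothing about late iterations, because its errors accumulate. On a bipartite graph with a unique optimum, any such oscillation of the estimates must die out.

### Alternating Walks to Fractional Nodes

Fix an optimal pair $(x,y)$. A walk is *alternating* if its edges are alternately full and empty. Let $A_i$ be the least total slack of an alternating walk from $i$ to a fractional node that starts with a full edge. Define $B_i$ in the same way for walks that start with an empty edge. The value is $\infty$ if there is no such walk, and $A_i=B_i=0$ if $i$ is fractional. At every other node,
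$$A_i=\min_{ik\text{ full}}(s_{ik}+B_k),\qquad B_i=\min_{ik\text{ empty}}(s_{ik}+A_k). \tag{3}$$

**Lemma 1.** *In any weighted graph, suppose that $y_k\ge\mu>0$ for all nodes $k$ within $t$ hops of $i$. Then for every neighbor $j$ of $i$:*

1. *If $t$ is even, $a^t_{i\to j}\le y_i-\mu+A_i$. The term $A_i$ can be dropped unless $ij$ is empty.*
2. *If $t$ is odd, $a^t_{i\to j}\ge y_i+\mu-B_i$. The term $B_i$ can be dropped unless $ij$ is full.*

*Proof.* We use induction on $t$. The case $t=0$ holds because $y_i\ge\mu$.

Let $t>0$ be even. By (2) and induction, the offer on an edge $ik$ that is not full is at most $y_i-\mu$. On a full edge it is at most $y_i-\mu+s_{ik}+B_k$. If $i$ is fractional or $ij$ is not empty, then $i$ has at most $b-1$ full edges other than $ij$, so $a^t_{i\to j}\le y_i-\mu$. Otherwise $i$ has $b$ full edges, one of which attains $A_i$ in (3). Hence at most $b-1$ offers exceed $y_i-\mu+A_i$.

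Let $t$ be odd. The offer on an edge $ik$ that is not empty is at least $y_i+\mu$. On an empty edge it is at least $y_i+\mu-s_{ik}-A_k$. The node $i$ is saturated. So if $i$ is fractional or $ij$ is not full, then $i$ has at least $b$ nonempty edges other than $ij$, and $a^t_{i\to j}\ge y_i+\mu$. Otherwise we may assume $B_i<\infty$. The other $b-1$ full edges and the empty edge attaining $B_i$ then give $b$ offers of at least $y_i+\mu-B_i$. ∎

## 4 Main Result: Max-Product Stalls at its First Iteration

Let $o$ be a point of the torus and let $1\le T\le\infty$. We say that the network is *$\gamma$-stalled at $o$ up to time $T$* if the following hold for all finite $t$ with $1\le t\le T$.

- Every message $a^t_{i\to j}$ sent from within distance $R+1$ of $o$ is within $\gamma$ of 0 if $t$ is even, and within $\gamma$ of 1 if $t$ is odd.
- Every node within distance 1 of $o$ has between $(2^{-2/p}-\gamma)b$ and $(2^{-2/p}+\gamma)b$ edges in $M_t$.
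- Every such node has at least $b-1$ full edges in each optimal vertex of the LP.

**Theorem 1.** *Let $\gamma>0$. The following hold for every point $o$, provided that $b\ge b_0$ and $S\ge S_0$. The positive constants $b_0,S_0,c_*$ depend only on $p,R,\sigma,\gamma$.*

1. *Let $\sigma>0$ and $\min(S,T)\le e^{c_*b}$. With probability at least $1-\gamma$, the random network is $\gamma$-stalled at $o$ up to time $T$. In particular, $T=\infty$ is allowed when $S\le e^{c_*b}$.*
2. *Let $0<\sigma\le\sigma_0$, for a suitable $\sigma_0=\sigma_0(p,R,\gamma)>0$. With probability at least $1-\gamma$, a grid network is $\gamma$-stalled at $o$ for all time. No upper bound on $S$ is needed.*
3. *Let $\sigma=0$, let $b$ be odd, and let $S\le e^{c_*b}$. With probability at least $\frac12-\gamma$, the random network is $\gamma$-stalled at $o$ for all time.*

The condition $S\le e^{c_*b}$ holds once $b$ is a large enough multiple of $\log N$. This is also the order of the degree that nearest-neighbor networks need in order to be connected [11].

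In view of Lemma 1, we need to show that $y$ is close to $\frac12$, and that $A$ and $B$ are small near $o$.

### The Dual Optimum is Nearly Constant

Call two nodes *near* if their distance lies in $[\frac12,\frac32]$. Choose $h\in(0,\frac18]$ so that $(\xi/\tau)^{1/p}\in[0.9,1.1]$ whenever $\xi,\tau\in[1-h,1+h]$. For a small constant $c_0>0$, call a node $i$ *$\epsilon$-regular* if the following hold.

**(R1)** For all $\tau\ge\frac34+\epsilon$, the number of edges at $i$ heavier than $\tau$ is within $\epsilon b$ of $b\tau^{-2/p}$.

**(R2)** For every node $k$ near $i$ and all intervals $I,I'\subseteq[1-h,1+h]$, at least $(c_0|I||I'|-\epsilon)b$ nodes $j$ are near both $i$ and $k$ and satisfy $w_{ij}\in I$, $w_{jk}\in I'$.

**(R3)** Every point within distance 2 of $i$ is within distance $\frac1{10}$ of a node.

Regularity is stable. If every weight is multiplied by a factor within $\zeta\le\frac12$ of 1, an $\epsilon$-regular node remains $(\epsilon+C\zeta)$-regular. To see this, move the thresholds in (R1) and shrink the intervals in (R2).

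**Lemma 2.** *For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $b$ and in either kind of network, a given unit disc contains a node that is not $\epsilon$-regular with probability at most $e^{-c_\epsilon b}$. In a grid network with $\sigma>0$ and $b$ large in terms of $\sigma$, every node is $C\sigma$-regular for all values of the fading factors.*

*Proof.* In the random network, the mean of the count in (R1) is given by (1).

For (R2), the two fading factors both lie in $[1-h,1+h]$ with probability at least $4h^2$. Given such values, $j$ must lie in two annuli, centered at $i$ and $k$. Their radii lie in $[0.9,1.1]$, and their widths are at least $c|I|$ and $c|I'|$. The map that sends a point to its distances from $i$ and $k$ covers $[0.9,1.1]^2$, and its Jacobian is at most 1 in absolute value. So the annuli meet in area at least $c|I||I'|$. The mean count is therefore at least $c_0|I||I'|b$, with $c_0$ independent of $\sigma$.

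In a grid network these means change by $O(\sqrt b)$, which bounds the number of cells that meet the boundary circles.

By monotonicity, it suffices to check a finite list of thresholds and intervals, depending on $\epsilon$, with tolerance $\epsilon/2$. Each count is Poisson or a sum of independent indicators. Chernoff's bound and a union bound over the nodes $i,k$, of which there are $O(b^2)$ pairs in expectation, give (R1) and (R2). A disc of fixed radius is empty with probability at most $e^{-cb}$, which gives (R3).

For the last assertion, note that $\lambda\pi=(1+O(\sigma))b$. The same area estimates show that every grid node is $C\sigma$-regular for the weights $d_{ij}^{-p}$. Now apply stability. ∎

**Lemma 3.** *There is a constant $C_1\ge1$ such that the following holds for small $\epsilon$. If all nodes within distance $C_1/\epsilon$ of a node $v$ are $\epsilon$-regular, then every dual optimum satisfies $|y_v-\frac12|\le C_1\epsilon^{1/8}$.*

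*Proof.* A node with $y_i>0$ has at least $b$ edges of weight at least $y_i$. So (R1) gives $y_i\le2$ at regular nodes.

The difference between the largest and smallest values of $y$ within distance $r$ of $v$ is nondecreasing in $r$. Hence there is an $r\le2(R+5)/\epsilon$ such that it grows by at most $\epsilon$ from radius $r$ to radius $r+R+5$. Let $\overline y$ and $\underline y$ be the extreme values within the larger radius.

Call a node *$\alpha$-high* if $y_i\ge\overline y-\alpha$, and *$\alpha$-low* if $y_i\le\underline y+\alpha$. Within distance $r$ of $v$ there are an $\epsilon$-high node $i_0$ and an $\epsilon$-low node $i_1$. All nodes examined below lie within distance $r+5$ of $v$, so their neighbors have values in $[\underline y,\overline y]$.

At $i_1$, every edge heavier than $\overline y+\underline y+\epsilon$ is full, so there are at most $b$ such edges. By (R1), $\overline y+\underline y\ge1-C\epsilon$. In particular $\overline y\ge0.4$, so $\alpha$-high nodes are saturated for small $\alpha$. Then $i_0$ has at least $b$ edges of weight at least $\overline y+\underline y-\epsilon$. Using (R1) again, we get
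$$|\overline y+\underline y-1|\le\alpha_0,\qquad\text{where }\alpha_0=C\epsilon\ge\epsilon. \tag{4}$$

For small $\alpha\ge\alpha_0$ we have two estimates.

**(H)** If $i$ is $\alpha$-high, at most $C\alpha b$ edges $ij$ satisfy $1\le w_{ij}<y_i+y_j$. Indeed, these edges are empty. There are at least $b$ nonempty edges at $i$, all of weight at least $1-2\alpha$. By (R1), only $b+C\alpha b$ edges at $i$ can be that heavy.

**(L)** If $i$ is $\alpha$-low, at most $C\alpha b$ edges $ij$ satisfy $y_i+y_j<w_{ij}\le1$. Indeed, these edges are full. So are the edges heavier than $1+2\alpha$, of which there are at least $b-C\alpha b$.

Now let $i$ be $\alpha$-high and within distance $r+2$ of $v$. We claim that *all but $C\alpha^{1/4}b$ of the nodes near $i$ are $2\alpha^{1/4}$-high.*

Put $I=[1,1+\alpha^{1/2}]$ and $I'=[1-\alpha^{1/4},1]$. Let $J$ be the set of nodes $j$ near $i$ with $w_{ij}\in I$ and $y_i+y_j\le w_{ij}$. By (R1), $|J|\le C\alpha^{1/2}b$. By (4), every $j\in J$ is $2\alpha^{1/2}$-low. By (R2) and (H), each node $k$ near $i$ has at least
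$$(c_0\alpha^{3/4}-C\alpha)b\ge\tfrac12c_0\alpha^{3/4}b$$
neighbors $j\in J$ with $w_{jk}\in I'$. In particular, by (R3), $J$ is not empty.

If $k$ is not $2\alpha^{1/4}$-high, each of these neighbors satisfies
$$y_j+y_k<1+\alpha+2\alpha^{1/2}-2\alpha^{1/4}\le w_{jk}\le1 .$$
By (L), there are at most $|J|\cdot C\alpha^{1/2}b\le C\alpha b^2$ such pairs $(j,k)$. Dividing by $\frac12c_0\alpha^{3/4}b$ proves the claim.

The claim also holds with "high" replaced by "low". For this, reflect $I$ and $I'$ about 1, reverse the inequalities, and exchange (H) and (L).

Apply the claim to $i_0$ with $\alpha=\alpha_0$. Apply its reflected form to one node $j\in J$ with $\alpha=2\alpha_0^{1/2}$. By (R2), at least $cb$ nodes are near both $i_0$ and $j$. One of them is therefore both $C\epsilon^{1/4}$-high and $C\epsilon^{1/8}$-low. Thus $\overline y-\underline y\le C\epsilon^{1/8}$, and (4) completes the proof. ∎

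### One Fractional Node Stalls its Surroundings

**Lemma 4.** *Let $L\ge R+1$, $\delta=C_1\epsilon^{1/8}$ and $\delta'>0$, with $L\delta+\delta'$ small enough. Suppose that, for some optimal pair $(x,y)$:*

1. *all nodes within distance $L+5+C_1/\epsilon$ of $o$ are $\epsilon$-regular;*
2. *some node $f$ within distance $L$ of $o$ has $\min(A_f,B_f)\le4\delta$, as happens when $f$ is fractional;*
3. *$y_k\ge\frac12-\delta'$ for all nodes $k$ within distance $(T+1)R+1$ of $o$.*

*Then the network is $C(L\delta+\delta')$-stalled at $o$ up to time $T$.*

*Proof.* By Lemma 3, $|y_i-\frac12|\le\delta$ within distance $L+5$ of $o$. In this region, edges with weight in $[1+3\delta,1+4\delta]$ are full, and edges with weight in $[1-4\delta,1-3\delta]$ are empty. Both kinds have slack at most $6\delta$.

Since $c_0\delta^2>\epsilon$, condition (R2) joins any two near nodes $i,k$ within distance $L+3$ of $o$ by two such edges, one of each kind, in either order. Hence
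$$A_i\le A_k+12\delta,\qquad B_i\le B_k+12\delta .$$
By (R3), any two nodes within distance $L+2$ of $o$ are linked by a chain of at most $CL$ near pairs that stays within distance $L+3$. So one of the functions $A,B$ is at most $CL\delta$ on the whole disc of radius $L+2$. Each node within distance $L$ of $o$ has edges of both kinds to nodes near it. Thus $A_i,B_i\le CL\delta$ at all these nodes.

Now apply Lemma 1 with $\mu=\frac12-\delta'$. For $i$ within distance $R+1$ of $o$ and $t\le T$, even messages are at most $C(L\delta+\delta')$ and odd messages are at least $1-C(L\delta+\delta')$. Messages are nonnegative, so also $a^t_{i\to j}\le a^1_{i\to j}\le1+C\epsilon$ by (R1).

Consequently, an edge at a node within distance 1 of $o$ belongs to $M_t$ if its weight exceeds $2+C(L\delta+\delta')$. It does not if its weight is below $2-C(L\delta+\delta')$. Condition (R1) gives the required count. Finally, these nodes have $y_i>0$, so every optimal vertex saturates them. ∎

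### Fractional Nodes Occur Throughout the Network

**Proposition 1.** *Let $\sigma>0$, $L\ge10$ and $S\ge4L$. In either kind of network, the probability that no node within distance $L$ of $o$ is fractional is at most $C_\sigma L^{-2/7}+o(1)$ as $b\to\infty$. The error term is uniform in $S$, $o$ and the grid placement.*

We take weights for which the optimum is integral around $o$, and redraw seven of them to plant a bad dumbbell. Each attempt succeeds with probability of order $b^{-6}$. There are of order $L^2b^6$ places to try, and the outcomes are mutually exclusive.

*Proof.* In this proof constants may depend on $\sigma$. The LP optimum is almost surely unique. Let $\Lambda$ be the set of nodes within distance $L$ of $o$, and let $\mathcal T$ be the event that none of them is fractional.

Fix a small $\epsilon$ with $\delta:=C_1(2\epsilon)^{1/8}\le\sigma/20$. Let $\mathcal R$ be the event that all nodes within distance $L+C_1/\epsilon$ of $o$ are $\epsilon$-regular. By Lemma 2, $\mathbb P(\mathcal R)\to1$.

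*Step 1: candidate dumbbells.* Draw two disjoint unit equilateral triangles $u_1u_2u_3$ and $v_1v_2v_3$, joined by a unit *bridge* $u_1v_1$. Surround the six points by small disjoint discs, so that moving the points within them keeps $|d^{-p}-1|\le\sigma/4$ on all seven edges. The weight of such an edge has density at least $\frac12$ on $[1-\frac\sigma2,1+\frac\sigma2]$.

Place $cL^2$ disjoint copies of this figure within distance $L$ of $o$. A *dumbbell* is a choice of one node from each of the six discs of one copy.

With probability $1-o(1)$, each small disc holds between $cb$ and $Cb$ nodes, and at most $CL^2b^2$ edges meet $\Lambda$. Condition on node positions with these properties.

Call a dumbbell *ready* if $u_2u_3$, $v_2v_3$ and the bridge have weights in $[1+\frac\sigma4,1+\frac\sigma2]$, and its other four edges have weights in $[1-\frac\sigma2,1-\frac\sigma4]$. This has probability at least $(\sigma/8)^7$, and dumbbells that share no edge are independent. By Chebyshev's inequality, for some constant $c_1>0$, at least $2c_1L^2b^6$ dumbbells are ready with probability $1-o(1)$. On $\mathcal R$, Lemma 3 shows that the first three edges of a ready dumbbell are full and the other four are empty.

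*Step 2: isolation.* Put $\theta=L^{-2/7}$ and $\eta=\theta/b$. As a function of one weight $w_e$, the LP value is convex and piecewise linear, with slopes in $\{0,\frac12,1\}$. It has at most two breakpoints. Call $e$ *fragile* if $w_e$ is within $\eta$ of one of them. Since $w_e$ has bounded density, this has probability at most $C\eta$.

The expected number of fragile edges meeting $\Lambda$ is thus at most $C\theta L^2b$. Each of them meets at most $Cb^5$ dumbbells. Call a ready dumbbell *good* if no fragile edge meets it. By Markov's inequality,
$$\mathbb P(\text{fewer than }c_1L^2b^6\text{ dumbbells are good})\le C\theta+o(1). \tag{5}$$

If $e$ is not fragile, the optimum $x$ stays optimal when $w_e$ alone moves by up to $\eta$. Therefore
$$w\cdot z\le-\eta|z_e|\quad\text{for every feasible direction $z$ at $x$.} \tag{6}$$

*Step 3: a dual optimum with room to move.* Assume $\mathcal R\cap\mathcal T$, let $D$ be a good dumbbell, and put $\eta'=\eta/24$. We claim that some dual optimum has slack at least $\eta'$ on every edge meeting $D$, and is within $\delta$ of $\frac12$ on the nodes of $D$.

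First, for any feasible $x'$, the difference $x'-x$ is a nonnegative combination of integer feasible directions $z$ with $\sum_j|z_{ij}|\le4$ at every node. To see this, take two copies $i^+,i^-$ of each node. If $x'_{ij}>x_{ij}$, send flow $|x'_{ij}-x_{ij}|$ along both $i^+\to j^-$ and $j^+\to i^-$. If $x'_{ij}<x_{ij}$, send it along the reversed arcs. Decompose this flow into simple cycles and simple paths from sources to sinks.

Each piece defines a vector $z$ by counting its arcs over $e$ with the sign of $x'_e-x_e$. A piece uses at most four arcs at the two copies of a node. It raises the degree of $i$ only if it starts at $i^+$ or ends at $i^-$. In that case $i$ has larger degree in $x'$ than in $x$, so $x$ does not saturate it. Thus $z$ is a feasible direction.

Now form $\tilde w$ by lowering the full edges that meet $D$ by $\eta'$, and raising the empty ones by $\eta'$. If a direction $z$ as above vanishes on these edges, then $\tilde w\cdot z=w\cdot z\le0$. Otherwise (6) gives $\tilde w\cdot z\le-\eta+24\eta'=0$. So $x$ is optimal for $\tilde w$.

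Let $y$ be a dual optimum for $\tilde w$. By (2), it is also optimal for $w$, with the required slacks. For large $b$, the nodes covered by $\mathcal R$ are $2\epsilon$-regular for $\tilde w$. Lemma 3 then proves the rest of the claim.

*Step 4: planting.* Consider pairs $(x,D)$ in which $x$ is an LP vertex with no fractional node in $\Lambda$, and $D$ is a dumbbell whose edges are full and empty as in Step 1. Obtain $x^D$ from $x$ by giving the value $\frac12$ to the six triangle edges and 0 to the bridge. This preserves every degree. The fractional nodes of $x^D$ in $\Lambda$ are exactly the nodes of $D$, so the map $(x,D)\mapsto x^D$ is injective.

Let $\mathcal E_{x,D}$ be the event that $\mathcal R$ holds, $x$ is optimal and $D$ is good. We claim that
$$\mathbb P(x^D\text{ is optimal})\ge c\,\eta^6\,\mathbb P(\mathcal E_{x,D}). \tag{7}$$

Condition on all weights except the seven of $D$. Suppose that some values of these seven produce $\mathcal E_{x,D}$, and fix the dual $y$ that Step 3 gives for those values. With conditional probability at least $c\eta^6$, each triangle edge $ij$ has weight within $\eta'/3$ of $y_i+y_j$, and the bridge has weight at most $1-\sigma/4$.

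When this happens, solve the equations $y'_i+y'_j=w_{ij}$ on the two triangles, and put $y'=y$ elsewhere. Each of the six values moves by at most $\eta'/2$, so it stays positive. The bridge has weight below $y'_{u_1}+y'_{v_1}$. Every other edge meeting $D$ had slack at least $\eta'$, so it still satisfies its inequality in (2). Hence $(x^D,y')$ satisfies (2), which proves (7).

The events on the left of (7) are almost surely disjoint. Summing over $(x,D)$ gives
$$1\ \ge\ c\,\eta^6\,\mathbb E\big[\mathbf 1_{\mathcal T\cap\mathcal R}\cdot\#\{\text{good dumbbells}\}\big].$$
Combine this with (5) and average over the node positions. We obtain
$$\mathbb P(\mathcal T)\le C\theta+C\theta^{-6}L^{-2}+o(1)\le CL^{-2/7}+o(1).\qquad∎$$

### Proof of Part 1: Random Networks

Choose $L\ge\max(10,R+1)$ with $C_\sigma L^{-2/7}\le\gamma/2$, and put $S_0=4L$. Then choose $\epsilon$ so small that Lemma 4, with $\delta'=\delta$, yields accuracy $\gamma$.

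By Lemma 3, hypotheses 1 and 3 of Lemma 4 hold if all nodes within distance $(T+1)R+L+5+C_1/\epsilon$ of $o$ are $\epsilon$-regular. This region is covered by $C'\min(S,T)^2$ unit discs, where $C'$ does not depend on $b,S,T$. With $c_*=c_\epsilon/3$, Lemma 2 bounds the probability of failure by $C'e^{-c_\epsilon b/3}$. By Proposition 1, hypothesis 2 fails with probability at most $\gamma/2+o(1)$. ∎

### Proof of Part 2: Grid Networks

By the last assertion of Lemma 2 and by Lemma 3, every node of the torus has $y_k\ge\frac12-\delta'$, where $\delta'=C_1(C\sigma)^{1/8}$. So hypothesis 3 of Lemma 4 always holds, with $T=\infty$.

The constants here and in Lemma 4 do not depend on $\sigma$. We can therefore choose $\sigma_0$ so that $\delta'$ is small enough for Lemma 4 and contributes at most $\gamma/2$ to its conclusion. Given $\sigma\le\sigma_0$, choose $L$ as in Part 1, and then $\epsilon$ so that $L\delta$ is as small. Hypothesis 1 concerns a region of bounded size, so it holds with probability $1-o(1)$. Proposition 1 supplies hypothesis 2. ∎

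### Proof of Part 3: No Fading

Single weights can no longer be redrawn, so we use parity instead. Let $G$ be the random network. Obtain $G'$ by adding a node $v$ placed uniformly within distance 1 of $o$. The density of the law of $G'$ with respect to that of $G$ is the number of nodes in this disc divided by its mean. So the two laws differ by $O(b^{-1/2})$ in total variation.

Put $L=R+1$, and choose $\epsilon$ and $c_*$ as in Part 1. With probability $1-o(1)$, all nodes of both networks are $\epsilon$-regular. Take optimal pairs $(x,y)$ and $(x',y')$. By Lemma 3, all dual values are within $\delta$ of $\frac12$, so all nodes are saturated. We show that hypothesis 2 of Lemma 4 holds in at least one of the two networks.

Let $F$ be the set of nodes that are fractional in $x$ or in $x'$. If $v\in F$ we are done, so assume $v\notin F$. Extend $x$ by zero on the edges at $v$. Call an edge *gained* if $x_e=0$ and $x'_e=1$, and *lost* if $x_e=1$ and $x'_e=0$.

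At each node outside $F\cup\{v\}$, the gained and lost edges are equal in number, and we pair them. Starting from each of the $b$ gained edges at $v$, follow the pairings until the trail reaches $F$ or returns to $v$. A returning trail uses two of these $b$ edges. Since $b$ is odd, some trail $v,v_1,\dots,v_n$ ends in $F$.

The walk $v_1,\dots,v_n$ is alternating in both networks. The two slacks of an edge $ij$ on it add up to
$$\pm\big[(y_i-y'_i)+(y_j-y'_j)\big],$$
with the plus sign for gained edges. The signs alternate, so the sum along the walk telescopes to at most $4\delta$. In whichever network $v_n$ is fractional, we therefore have $\min(A_{v_1},B_{v_1})\le4\delta$. The node $v_1$ lies within distance $R+1$ of $o$.

Thus, with probability $1-o(1)$, at least one of $G$ and $G'$ is $\gamma$-stalled at $o$ for all time. The probabilities of these two events differ by $o(1)$, so each is at least $\frac12-o(1)$. ∎

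## 5 Consequences for Sensor Network Self-Organization

Where the network is stalled, max-product keeps essentially the links of weight above 2, while the LP keeps those of weight above 1. In effect, the connection radius shrinks by the factor $2^{-1/p}$, and further iterations do not restore it.

This is compatible with the good scores reported in [8]. Those experiments use small $b$, to which our constants do not apply, and they measure total weight. By (1), the expected weight at a node is infinite when $p\ge2$. Total weight is then dominated by very short links, and is a poor guide to how many links are missing.

The lost links can be recovered by reading the messages differently. In the stalled regions found above, the average of two consecutive messages is close to $\frac12$, and so is the dual optimum. Using these averages in (ESTIM) therefore selects nearly the same links as the LP, although the degree bounds may be slightly exceeded.

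Three cases remain open. The first is the random network at fixed $b$, when both its size and the running time exceed $e^{c_*b}$. Rare sparse regions then have small dual values, and one must show that they cannot damp the oscillation from far away. The second is the model without fading, where we have not treated even $b$ or raised the probability above $\frac12$. The third is a region with a boundary, such as the square used in [8].

## References

[1] M. Bayati, C. Borgs, J. Chayes and R. Zecchina. Belief propagation for weighted b-matchings on arbitrary graphs and its relation to linear programs with integer solutions. *SIAM J. Discrete Math.* 25(2), 2011.

[2] M. Bayati, D. Shah and M. Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. *IEEE Trans. Inform. Theory* 54(3), 2008.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4), 2006.

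[4] T. Brunsch, K. Cornelissen, B. Manthey and H. Röglin. Smoothed analysis of belief propagation for minimum-cost flow and matching. arXiv:1211.3299.

[5] M. Holldack. Max-product for maximum weight matching – revisited. arXiv:1805.06282.

[6] B. Huang and T. Jebara. Loopy belief propagation for bipartite maximum weight b-matching. *AISTATS*, 2007.

[7] J. Salez and D. Shah. Belief propagation: an asymptotically optimal algorithm for the random assignment problem. *Math. Oper. Res.* 34(2), 2009.

[8] S. Sanghavi, D. Malioutov and A. Willsky. Linear programming analysis of loopy belief propagation for weighted matching. *NIPS*, 2007.

[9] S. Sanghavi, D. Malioutov and A. Willsky. Belief propagation and LP relaxation for weighted matching in general graphs. *IEEE Trans. Inform. Theory* 57(4), 2011.

[10] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

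[11] F. Xue and P. R. Kumar. The number of neighbors needed for connectivity of wireless networks. *Wireless Networks* 10(2), 2004.
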